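# ON POLYNOMIALS IN MATRICES AND THE DISTANCE TO A MINIMAL POLYNOMIAL OF LOW DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex square matrix. Suppose that for every unit vector $v$ some monic polynomial $p$ of degree $k$, which may depend on $v$, satisfies $\|p(A)v\|\le\tau$. We show that $A$ is then within $C_k\tau^{1/k}$, in the matrix 2-norm, of a matrix whose minimal polynomial has degree at most $k$. The constant $C_k=2^{O(k^2)}$ depends neither on the size nor on the norm of $A$. This gives lower bounds for the ideal and worst-case Arnoldi and GMRES problems, and a quantitative form of a positivity criterion of Liesen and Tichý. We also prove a version for a single random vector. Examples show that the exponent $1/k$ is optimal. No optimality is claimed for $C_k$.

**Key words.** matrix approximation problems, polynomials in matrices, minimal polynomial, matrix nearness, Arnoldi's method, GMRES

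**AMS subject classifications.** 15A60, 41A10, 47A58, 65F35

## 1. Introduction

Chebyshev's problem for a compact set $\Omega\subset\mathbb C$ is

$$\min_{p\in\mathcal M_k}\ \max_{z\in\Omega}|p(z)|, \tag{1.1}$$

where $\mathcal M_k$ denotes the monic polynomials of degree $k\ge1$. Its value $\tau$ is zero exactly when $\Omega$ has at most $k$ points. This criterion is stable: every point of $\Omega$ lies within $\tau^{1/k}$ of a root of the optimal polynomial, however large $\Omega$ may be.

For $A\in\mathbb C^{n\times n}$ there are two counterparts of (1.1), the *ideal* and the *worst-case Arnoldi problem*,

$$\varphi_k(A)\equiv\min_{p\in\mathcal M_k}\|p(A)\|,\qquad \psi_k(A)\equiv\max_{\|v\|=1}\ \min_{p\in\mathcal M_k}\|p(A)v\|; \tag{1.2}$$

see [5, 7, 13]. Throughout, $\|\cdot\|$ is the 2-norm. Clearly $\psi_k(A)\le\varphi_k(A)$. Both values vanish exactly when $d(A)\le k$, where $d(A)$ is the degree of the minimal polynomial of $A$.

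Liesen and Tichý [10] study the more general problems of minimizing $\|p(A)\|$ over polynomials of degree at most $k$ with prescribed highest or lowest coefficients. Their uniqueness theorems require a positive minimum. By [10, Lemma 2.1], the minimum is positive for all nonzero data if and only if $d(A)>k$, where $A$ is assumed nonsingular in the second case. That lemma gives no estimate of the minimum. A natural measure of how robustly $d(A)>k$ holds is

$$\delta_k(A)\equiv\min\{\|A-B\|:\ B\in\mathbb C^{n\times n},\ d(B)\le k\}. \tag{1.3}$$

This is the distance to the matrices for which Arnoldi's method terminates within $k$ steps for every initial vector. Are the values (1.2) bounded below by a multiple of $\delta_k(A)^k$, as the scalar case suggests?

There are two obstacles. A nonnormal matrix can have an arbitrarily large norm while $\|p(A)\|$ is small, and then a small change of $A$ can change $p(A)$ greatly. Moreover, a small value of $\psi_k(A)$ does not supply a polynomial that is comparably small on all vectors. A gap between worst-case and ideal values was found for GMRES by Faber, Joubert, Knill and Manteuffel [4], and Toh [12] showed that their ratio can be arbitrarily small. Conditions for equality are discussed in [6].

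The closest earlier work we know of is in operator theory. Kaplansky [9] proved that a bounded operator on a Banach space is annihilated by a nonzero polynomial if each vector is. Müller [11] obtained quantitative versions in terms of the essential spectrum, which give no information for matrices. Campbell and Gellar [2] showed that, for a fixed polynomial $p$, a bounded sequence of Hilbert space operators with $p(A_j)\to0$ approaches the set of operators annihilated by $p$. For approximation by nilpotents, estimates that also involve $\|A\|$ can be found in [1] and [8, Chapter 2]. The bound of Apostol and Salinas [1] by the spectral radius was recently extended to all $C^*$-algebras [15, 16]. That bound does not prescribe the order of nilpotency.

In this paper we prove that every complex square matrix satisfies

$$\varphi_k(A)\ \ge\ \psi_k(A)\ \ge\ \left(\frac{\delta_k(A)}{C_k}\right)^{k},\qquad C_k\equiv 2^{8k^2+26k}. \tag{1.4}$$

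Thus Kaplansky's theorem is stable for matrices, uniformly in their size and norm. For one random initial vector, a corresponding bound holds with an additional factor $n^{-1/2}$ and a factor depending on $k$ and the failure probability. We deduce lower bounds for both problems of [10] and for GMRES. Finally, we show on examples that neither the power $k$ in (1.4) nor the factor $n^{-1/2}$ can be improved.

## 2. Correction of matrices with clustered eigenvalues

We start with a single cluster. The following construction is a quantitative relative of the staircase approach to deadbeat control [14], with a singular value threshold in place of a rank decision. The resolvent estimate (2.2) will allow us to combine corrections of different clusters.

**LEMMA 2.1.** *Let $T$ be an operator on a finite dimensional complex Hilbert space, let $s\ge1$ and $\rho>0$, and suppose that*

$$\|T^sx\|^2\le\sum_{j=0}^{s-1}\rho^{2(s-j)}\|T^jx\|^2\quad\text{for all }x. \tag{2.1}$$

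*Put $a_s\equiv4^s-2$. Then there is an operator $N$ with $N^s=0$ such that, for $|z|\ge a_s\rho$, the operator $zI-T$ is invertible and*

$$\|(zI-T)^{-1}(T-N)\|\le a_s\rho/|z|. \tag{2.2}$$

*In particular, $\|T-N\|\le a_s\rho$.*

*Proof.* The last assertion follows by multiplying (2.2) by $|z|$ and letting $z\to\infty$. We use induction on $s$, and scale so that $\rho=1$. For $s=1$ we have $\|T\|\le1$, and $N=0$ will do.

Let $s\ge2$, and let $Kx\equiv(x,Tx,\dots,T^{s-2}x)$. By (2.1), the map $(x,KTx)\mapsto T^sx$ is a contraction. Extending it by zero on the orthogonal complement of its domain, as in [3], we obtain

$$T^s=H_0+H_1KT,\qquad \|H_0\|\le1,\quad\|H_1\|\le1.$$

Hence $R\equiv T^{s-1}-H_1K$ satisfies $RT=H_0$.

Put $G\equiv(K^*K)^{1/2}$. Let $Q$ be the orthogonal projector onto the span of the left singular vectors of $RG^{-1}$ whose singular values exceed one. With $S\equiv G^{-1}(QRG^{-1})^+$, where $+$ denotes the pseudoinverse, the singular value decomposition gives

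$$RS=Q,\qquad\|KS\|\le1,\qquad\|(I-Q)Rx\|\le\|Kx\|\quad\text{for all }x.$$

Define $E\equiv SH_0$, $\widehat T\equiv T-E$ and $\mathcal W\equiv\ker(QR)$. Since $T^{s-1}=R+H_1K$,

$$\|KE\|\le1,\qquad\|T^{s-1}E\|\le2,\qquad \|T^{s-1}x\|\le2\|Kx\|\quad\text{for }x\in\mathcal W. \tag{2.3}$$

Furthermore, $QR\widehat T=QH_0-QH_0=0$. Thus the range of $\widehat T$ lies in $\mathcal W$.

We next verify the induction hypothesis for $T_1\equiv\widehat T|_{\mathcal W}$, using

$$T^j=\widehat T^j+\sum_{i=0}^{j-1}T^{j-1-i}E\,\widehat T^i. \tag{2.4}$$

This identity writes $Kx$ as the sum, over $i=0,\dots,s-2$, of the block vectors

$$(0,\dots,0,\ \widehat T^ix,\ E\widehat T^ix,\ TE\widehat T^ix,\ \dots)$$

with $i$ leading zeros. By (2.3), the $i$th vector has norm at most $\sqrt2\,\|\widehat T^ix\|$. For $x\in\mathcal W$, (2.3) and (2.4) with $j=s-1$ therefore yield

$$\|\widehat T^{s-1}x\|\le(1+2\sqrt2)\sum_{i=0}^{s-2}\|\widehat T^ix\|.$$

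Now $(1+2\sqrt2)^2<15$ and $\sum_{j\ge1}16^{-j}=1/15$. By the Cauchy–Schwarz inequality, $T_1$ satisfies (2.1) with $s-1$ in place of $s$ and with $\rho=4$.

Let $N_1$ be the operator on $\mathcal W$ given by induction, and let $P$ be the orthogonal projector onto $\mathcal W$. Put $E_1\equiv(T_1-N_1)P$ and $N\equiv\widehat T-E_1$. Then $N$ maps into $\mathcal W$ and agrees with $N_1$ there, so $N^s=0$.

It remains to prove (2.2). In the norm $|x|_T\equiv(\sum_{j<s}\|T^jx\|^2)^{1/2}\ge\|x\|$, we have $|Tx|_T\le\sqrt2\,|x|_T$ by (2.1), and $|Ex|_T\le\sqrt5\,\|x\|$ by (2.3). For $|z|\ge6$, the Neumann series shows that $zI-T$ is invertible and

$$\|(zI-T)^{-1}E\|\le\frac{\sqrt5}{|z|-\sqrt2}\le\frac3{|z|}.$$

For $|z|\ge a_s$, induction gives $\|(zI-T_1)^{-1}E_1\|\le4a_{s-1}/|z|\le1$. Finally,

$$I+(zI-T)^{-1}(T-N)=\big(I+(zI-T)^{-1}E\big)\big(I+(zI-T_1)^{-1}E_1\big).$$

The left side of (2.2) is thus at most $(4a_{s-1}+6)/|z|=a_s/|z|$. ∎

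Consider an open disk $D(c,r)$ that contains an eigenvalue of $A$. Let $\mathcal X$ be the sum of the generalized eigenspaces for the eigenvalues in this disk, and let $T\equiv r^{-1}(A-cI)|_{\mathcal X}$. We define the *order* of the disk as the smallest $s\ge1$ for which

$$\|T^sx\|\le\max_{0\le j<s}\|T^jx\|\quad\text{for all }x\in\mathcal X. \tag{2.5}$$

The order is finite because $T^j\to0$.

The subspaces belonging to different disks may be arbitrarily close to each other, so a correction of one cluster affects the others. The next lemma controls this effect without using the norms of spectral projectors.

**LEMMA 2.2.** *Suppose that the disks $D(c_i,r)$, $i=1,\dots,\nu$, cover the spectrum of $A$ and have orders $s_i$ with $s_1+\dots+s_\nu\le k$. Suppose also that $|c_i-c_j|\ge22\cdot4^kr$ for $i\ne j$. Then there is a matrix $B$ with*

$$\prod_{i=1}^\nu(B-c_iI)^{s_i}=0,\qquad\|A-B\|\le2\cdot4^kr.$$

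*Proof.* Put $\rho\equiv2r$, and let $\Gamma_i$ be the circle $|z-c_i|=\rho$. Note that $\sum_i4^{s_i}\le4^k$. Starting from $A_0=A$, we construct matrices $A_1,\dots,A_\nu$ with the following properties:

1. The eigenvalues of $A_i$ are $c_1,\dots,c_i$ and the eigenvalues of $A$ in the remaining disks. For $j\le i$, the Jordan blocks for $c_j$ have size at most $s_j$.
2. $\|A_i-A_{i-1}\|\le4^{s_i}\rho$.
3. On every $\Gamma_j$ with $j\neq i$ we have $zI-A_i=(zI-A_{i-1})F_i(z)$, where $\|F_i(z)-I\|\le4^{s_i-k}/10$.

Suppose that $A_1,\dots,A_{i-1}$ have been constructed, and write $c=c_i$, $s=s_i$. On $\Gamma_i$, the product $F\equiv F_1\cdots F_{i-1}$ satisfies

$$(zI-A)^{-1}=F(z)(zI-A_{i-1})^{-1},\qquad\|F(z)-I\|\le e^{1/10}-1<\tfrac19. \tag{2.6}$$

Let $\mathcal X_i$ be the spectral subspace of $A_{i-1}$ for $D(c,r)$, and let $\Pi$ be the spectral projector of $A$ for this disk. For $x\in\mathcal X_i$, consider the square summable sequences

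$$\xi_j\equiv\rho^{-j}(A-cI)^j\Pi x,\qquad \eta_j\equiv\rho^{-j}(A_{i-1}-cI)^jx,\qquad j\ge0.$$

On $\Gamma_i$, the $\xi_j$ are the Fourier coefficients of negative index of $\rho(zI-A)^{-1}x$. The $\eta_j$ are those of $\rho(zI-A_{i-1})^{-1}x$, and the other coefficients of this second function vanish. Parseval's identity and (2.6) give

$$\|\xi-\eta\|_{\ell^2}\le\tfrac19\|\eta\|_{\ell^2}. \tag{2.7}$$

Let $\mu\equiv\max_{j<s}2^j\|\xi_j\|$. Repeated use of (2.5) shows that $\|\xi_j\|\le2^{-j}\mu$ for all $j$. Therefore

$$\sum_{j\ge s}\|\xi_j\|^2\le\tfrac13\,4^{1-s}\mu^2\le\tfrac13\sum_{j<s}\|\xi_j\|^2,$$

so the part of $\xi$ with $j\ge s$ has norm at most $\frac12\|\xi\|_{\ell^2}$. By (2.7), the corresponding part of $\eta$ has norm at most

$$\big(\tfrac12\cdot\tfrac{10}9+\tfrac19\big)\|\eta\|_{\ell^2}=\tfrac23\|\eta\|_{\ell^2}.$$

In particular, $\|\eta_s\|^2\le\sum_{j<s}\|\eta_j\|^2$. This is (2.1) for $T_i\equiv(A_{i-1}-cI)|_{\mathcal X_i}$.

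Take $N_i$ from Lemma 2.1, let $P_i$ be the orthogonal projector onto $\mathcal X_i$, and define

$$E_i\equiv(T_i-N_i)P_i,\qquad A_i\equiv A_{i-1}-E_i,\qquad F_i(z)\equiv I+((z-c)I-T_i)^{-1}E_i.$$

Properties 2 and 3 follow from Lemma 2.1, since $|z-c|\ge10\cdot4^k\rho$ on the other circles.

The subspace $\mathcal X_i$ is invariant under both $A_{i-1}$ and $A_i$, and the two matrices induce the same map on $\mathbb C^n/\mathcal X_i$. This map has no eigenvalue in $D(c,r)$, and it determines the Jordan structure of both matrices outside that disk. On $\mathcal X_i$ we have $A_i=cI+N_i$. This proves Property 1, and $B=A_\nu$ has the asserted properties. ∎

## 3. Lower bound results

To apply Lemma 2.2 we must bound the sum of the orders. We first show that the order of a disk can be detected with a few test vectors. Roots are always counted with multiplicity.

**LEMMA 3.1.** *Let $\kappa\ge1$ and $0\le s\le k$, and suppose that $D(c,r)$ has order greater than $s$. Then there is a nonempty set $U$ of at most $s+1$ unit vectors with the following property.*

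*Let $\alpha\le|v^*u|\le\kappa\alpha$ for all $u\in U$. Let $p\in\mathcal M_k$ have at most $s$ roots with $|z-c|\le r/(4k\kappa)$, and let all its other roots satisfy $|z-c|\ge2r$. Then*

$$\|v^*p(A)\|\ge\alpha r^k/2.$$

*Proof.* Let $T$ and $\mathcal X$ be as in (2.5). For some nonzero $x\in\mathcal X$, the sequence $\|T^jx\|$, which tends to zero, attains its maximum at an index $J\ge s$. For $s=0$ this is trivial, and for $s\ge1$ it follows from the failure of (2.5). Replacing $x$ by a multiple of $T^{J-s}x$, we obtain

$$\|T^sx\|=1,\qquad\|T^jx\|\le1\quad\text{for all }j\ge0.$$

Let $U$ consist of the nonzero vectors among $x,Tx,\dots,T^sx$, each normalized.

Write $p(c+r\zeta)=r^kq(\zeta)h(\zeta)$ with $q$ and $h$ monic. Here $q$ has degree $t\le s$ and roots of modulus at most $1/(4k\kappa)$, while the roots of $h$ have modulus at least two. Multiplying geometric series gives $1/h=\sum_{j\ge0}h_j\zeta^j$ with $\sum_j|h_j|\le1$. Hence $w\equiv\sum_jh_jT^{j+s-t}x$ satisfies

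$$\|w\|\le1,\qquad p(A)w=r^kq(T)T^{s-t}x.$$

The moduli of the nonleading coefficients of $q$ sum to at most $(1+1/(4k\kappa))^k-1\le1/(2\kappa)$. Also, $|v^*T^sx|\ge\alpha$ and $|v^*T^jx|\le\kappa\alpha$ for $j<s$. Thus $|v^*p(A)w|\ge\alpha r^k/2$. ∎

The next theorem is the central step. Its test vectors are fixed before the vector $v$ and the polynomial $p$ are chosen.

**THEOREM 3.2.** *Let $A\in\mathbb C^{n\times n}$, $k\ge1$, $\varepsilon>0$ and $\kappa\ge1$ be given, and put*

$$m\equiv k(k+1)^2,\qquad\Lambda\equiv200\,\kappa k4^k.$$

*There is a nonempty set $U$ of at most $m$ unit vectors with the following property. If $v\in\mathbb C^n$, $\alpha>0$ and $p\in\mathcal M_k$ satisfy*

$$\alpha\le|u^*v|\le\kappa\alpha\quad(u\in U),\qquad\|p(A)v\|\le\alpha\varepsilon^k, \tag{3.1}$$

*then $p(B)=0$ for some matrix $B$ with $\|A-B\|<\Lambda^{2k}\varepsilon$.*

*Proof.* By passing to adjoints and conjugating the coefficients of $p$, it suffices to prove the theorem with $\|v^*p(A)\|$ in place of $\|p(A)v\|$.

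Let $\nu(d)$ be the largest number of eigenvalues of $A$ with mutual distances greater than $d$. Put $d_i\equiv2\varepsilon\Lambda^i$ for $0\le i\le2k$.

Suppose first that $\nu(d_0)>k$. Choose $k+1$ eigenvalues with mutual distances greater than $2\varepsilon$, and let $U$ consist of corresponding unit eigenvectors. Then (3.1) implies $|p(\lambda)|\le\varepsilon^k$ at each of these eigenvalues. Each is therefore within $\varepsilon$ of a root of $p$, and no two can share a root. Hence (3.1) never holds, and there is nothing to prove.

Now let $\nu(d_0)\le k$. The numbers $\nu(d_i)$ are nonincreasing and lie between $1$ and $k$. We can thus select $k+1$ indices $i\in\{0,\dots,2k-1\}$ with $\nu(d_i)=\nu(d_{i+1})$.

For each selected $i$, choose $\nu(d_i)$ eigenvalues with mutual distances greater than $d_{i+1}$, and call them the *centers* for $i$. By the maximality of $\nu(d_i)$, every eigenvalue is within $d_i$ of a center. With $r_i\equiv8k\kappa d_i$, the disks $D(c,r_i)$ about the centers cover the spectrum, and

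$$22\cdot4^kr_i<d_{i+1}. \tag{3.2}$$

Let $s_c$ be the order of $D(c,r_i)$, and apply Lemma 3.1 with $s=\min\{s_c-1,k\}$. Let $U$ be the union of the resulting sets over all selected indices and their centers. It has at most $k(k+1)^2$ elements.

Assume that (3.1) holds. The $k+1$ sets

$$\{z:\ d_i<\operatorname{dist}(z,\operatorname{spec}A)\le d_{i+1}\}$$

belonging to the selected indices are disjoint. One of them contains no root of $p$, and we fix its index $i$. Each root is then either within $2d_i=r_i/(4k\kappa)$ of a center, or farther than $d_{i+1}$ from all centers.

Let $t_c$ be the number of roots within $2d_i$ of the center $c$. By (3.2), all other roots have distance at least $2r_i$ from $c$. If $t_c<s_c$, Lemma 3.1 and $r_i\ge16\varepsilon$ give

$$\|v^*p(A)\|\ge\alpha r_i^k/2>\alpha\varepsilon^k,$$

contrary to (3.1). Consequently $s_c\le t_c$ for all centers, and $\ell\equiv\sum_cs_c\le k$. Lemma 2.2 provides a matrix $B_0$ with

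$$\prod_c(B_0-cI)^{s_c}=0,\qquad\|A-B_0\|\le2\cdot4^kr_i.$$

It remains to move the eigenvalues of $B_0$ to roots of $p$. List the centers as $\gamma_1,\dots,\gamma_\ell$, with $c$ repeated $s_c$ times. Since $s_c\le t_c$, the polynomial $p$ has a divisor $\prod_{j=1}^\ell(z-\mu_j)$ with $|\mu_j-\gamma_j|\le2d_i$. Let $P_j$ be the orthogonal projector onto

$$\mathcal V_j\equiv\ker\big((B_0-\gamma_1I)\cdots(B_0-\gamma_jI)\big).$$

These subspaces increase from $\mathcal V_0=\{0\}$ to $\mathcal V_\ell=\mathbb C^n$. The matrix

$$B\equiv B_0+\sum_{j=1}^\ell(\mu_j-\gamma_j)(P_j-P_{j-1})$$

satisfies $(B-\mu_jI)\mathcal V_j\subseteq\mathcal V_{j-1}$ for every $j$. Hence $p(B)=0$, and

$$\|A-B\|\le(16\kappa k4^k+2)d_i<\Lambda d_i/2\le\Lambda^{2k}\varepsilon.\qquad∎$$

A standard random choice produces vectors that satisfy the first condition in (3.1).

**LEMMA 3.3.** *Let $U$ be a set of at most $m$ unit vectors in a complex Hilbert space of finite dimension $n'$, and let $0<\beta<1$. If $v$ is uniformly distributed on the unit sphere, then with probability at least $1-\beta$ there is an $\alpha\ge\beta/(3\sqrt{mn'})$ such that*

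$$\alpha\le|u^*v|\le(3m/\beta)\,\alpha\quad\text{for all }u\in U.$$

*Proof.* Write $v=g/\|g\|$ with $g$ a standard complex Gaussian vector, and put $a\equiv(\beta/(3m))^{1/2}$. Each $|u^*g|^2$ is exponentially distributed with mean one. The events $|u^*g|<a$ and $|u^*g|>1/a$ therefore have probability at most $a^2$ each. The event $\|g\|^2>3n'/\beta$ has probability at most $\beta/3$. Outside the union of all these events, take $\alpha=a/\|g\|$. ∎

We can now prove (1.4). In computing the constants we use the elementary estimates $mk\le\frac94\,4^k$ and $4m\le16^k$ for $m=k(k+1)^2$.

**THEOREM 3.4.** *Let $A\in\mathbb C^{n\times n}$, $k\ge1$ and $\tau>0$. Suppose that for every unit vector $v\in\mathbb C^n$ we are given $p_v\in\mathcal M_k$ with $\|p_v(A)v\|\le\tau$. Then there are a unit vector $v$ and a matrix $B\in\mathbb C^{n\times n}$ with*

$$p_v(B)=0,\qquad\|A-B\|\le C_k\tau^{1/k}.$$

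*In particular, (1.4) holds.*

*Proof.* Take $U$ from Theorem 3.2 with $\kappa=4m$ and $\varepsilon=(4m\tau)^{1/k}$. Apply Lemma 3.3 in the span of $U$, which has dimension at most $m$, with $\beta=3/4$. We obtain a unit vector $v$ that satisfies the first condition in (3.1) with $\alpha\ge1/(4m)$. The second condition holds for $p_v$, since $\tau\le\alpha\varepsilon^k$.

Here $\Lambda=800\,mk4^k\le2^{4k+11}$ and $\varepsilon\le16\tau^{1/k}$. Hence $\Lambda^{2k}\varepsilon\le C_k\tau^{1/k}$, which proves the first assertion. Letting $\tau$ decrease to $\psi_k(A)$ gives (1.4). ∎

If all $p_v$ are taken equal, the theorem says that for every $p\in\mathcal M_k$ the matrix $A$ is within $C_k\|p(A)\|^{1/k}$ of a solution of $p(B)=0$. No assumption on the location or separation of the roots is needed.

**THEOREM 3.5.** *Let $A\in\mathbb C^{n\times n}$, $k\ge1$ and $0<\beta<1$, and let $v$ be uniformly distributed on the unit sphere of $\mathbb C^n$. With probability at least $1-\beta$,*

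$$\min_{p\in\mathcal M_k}\|p(A)v\|\ \ge\ \frac{\beta^{2k^2+1}}{\sqrt n}\left(\frac{\delta_k(A)}{C_k}\right)^k. \tag{3.3}$$

*Proof.* We may assume $\delta_k(A)>0$. Apply Theorem 3.2 with $\kappa=3m/\beta$, so that $\Lambda\le2^{4k+11}/\beta$, and with $\varepsilon=\delta_k(A)\Lambda^{-2k}$. By (1.3), no matrix $B$ as in that theorem exists. On the event of Lemma 3.3, every $p\in\mathcal M_k$ must therefore satisfy

$$\|p(A)v\|>\alpha\varepsilon^k\ge\frac{\beta}{3\sqrt{mn}}\,\delta_k(A)^k\Lambda^{-2k^2}.$$

Since $3\sqrt m\le16^k$, this implies (3.3). ∎

The left side of (3.3) is the product of the first $k$ subdiagonal entries of the Arnoldi Hessenberg matrix, taken as zero after a breakdown. One run of the method thus gives a probabilistic upper bound on $\delta_k(A)$.

We next remove the restriction to monic polynomials.

**COROLLARY 3.6.** *Let $0\ne A\in\mathbb C^{n\times n}$ and $k\ge1$. There is a unit vector $v$ such that every polynomial $p=\sum_{j=0}^k\gamma_jz^j$ satisfies*

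$$\|p(A)\|\ge\|p(A)v\|\ge\left(\frac{\delta_k(A)}{3C_k\|A\|}\right)^k\max_{0\le j\le k}|\gamma_j|\,\|A\|^j. \tag{3.4}$$

*Proof.* Let $v$ attain $\psi_k(A)$. Such a vector exists because the inner minimum in (1.2) is upper semicontinuous in $v$. Put $a\equiv\|A\|$, and write a nonzero $p$ as $\gamma\prod_{i=1}^\ell(z-\mu_i)$.

Form $q\in\mathcal M_k$ from $p/\gamma$ by replacing each factor with $|\mu_i|>2a$ by $z$, and then multiplying by $z^{k-\ell}$. For a replaced factor,

$$\|A(A-\mu_iI)^{-1}\|\le\frac a{|\mu_i|-a}\le\frac{3a}{a+|\mu_i|}.$$

For a retained factor, the last quotient is at least one. Hence

$$\psi_k(A)\le\|q(A)v\|\le\frac{(3a)^k\,\|p(A)v\|}{|\gamma|\prod_i(a+|\mu_i|)}.$$

The denominator is at least $|\gamma_j|a^j$ for every $j$, and (1.4) completes the proof. ∎

Restricting the maximum in (3.4) to the prescribed coefficients gives a lower bound for each of the problems [10, (2.3) and (2.4)]. For nonzero data, this bound is positive exactly when $d(A)>k$. Taking $\gamma_0=1$ shows that the worst-case relative residual norm of GMRES at step $k$ is at least $(\delta_k(A)/(3C_k\|A\|))^k$.

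## 4. Sharpness and examples

We first complement (1.4) by an elementary upper bound. Let $B$ attain (1.3). Then $\|B\|\le2\|A\|$, since $\delta_k(A)\le\|A\|$. Choose $p\in\mathcal M_k$ that annihilates $B$ and whose roots are eigenvalues of $B$. Telescoping $p(A)-p(B)$ over the linear factors of $p$ gives the last inequality in

$$C_k^{-k}\,\delta_k(A)^k\le\psi_k(A)\le\varphi_k(A)\le k\,(4\|A\|)^{k-1}\delta_k(A). \tag{4.1}$$

In particular, the worst-case value controls the ideal value at the same step, independently of $n$:

$$\varphi_k(A)\le kC_k\,(4\|A\|)^{k-1}\psi_k(A)^{1/k}.$$

Both powers of $\delta_k(A)$ in (4.1) are optimal, even for matrices of fixed size and norm.

**THEOREM 4.1.** *Let $k\ge2$ and $0<\varepsilon\le1/2$, and let $J_N$ denote the nilpotent upper Jordan block of size $N$.*

*(1) For $A=J_2\oplus\varepsilon J_{3k}$ we have $\|A\|=1$, $\varphi_k(A)\le\varepsilon^k$ and $\delta_k(A)\ge\varepsilon/(3k)$.*

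*(2) For $A=\operatorname{diag}(0,\varepsilon,1,2,\dots,k-1)$ we have $\delta_k(A)\le\varepsilon$ and $\psi_k(A)\ge\varepsilon/(2(k+1)^{3/2})$.*

*Proof.* (1) The polynomial $z^k$ gives the bound on $\varphi_k(A)$. Let $d(B)\le k$. A product of at most $k$ matrices $B-\lambda I$ vanishes on a space of dimension $3k+2$, so one of them has a kernel of dimension at least four. This kernel contains a unit vector $0\oplus x$ with $x\in\mathbb C^{3k}$ and $x_1=0$. With $\mu=\lambda/\varepsilon$,

$$\|A-B\|\ge\varepsilon\,\|(J_{3k}-\mu I)x\|.$$

If $|\mu|>1$, then $\|(J_{3k}-\mu I)^{-1}\|\le3k$. If $|\mu|\le1$, the first $3k-1$ entries of $(J_{3k}-\mu I)x$ form the vector $(I-\mu J_{3k-1}^T)(x_2,\dots,x_{3k})^T$, and $\|(I-\mu J_{3k-1}^T)^{-1}\|\le3k$. In both cases $\|A-B\|\ge\varepsilon/(3k)$.

(2) Replacing $\varepsilon$ by zero gives the bound on $\delta_k(A)$. Let $\chi$ be the characteristic polynomial of $A$. At each of the $k+1$ eigenvalues we have $|\chi'(\lambda)|\ge\varepsilon/2$. For $p\in\mathcal M_k$, Lagrange interpolation gives $\sum_\lambda p(\lambda)/\chi'(\lambda)=1$. Hence $|p(\lambda)|\ge\varepsilon/(2(k+1))$ for some eigenvalue. Now take the unit vector with equal entries. ∎

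The factor $n^{-1/2}$ in (3.3) is also necessary. For $n>k$, let $A=\operatorname{diag}(1,\dots,k,0,\dots,0)$. By the Bauer–Fike theorem and the continuity of eigenvalues, a perturbation of norm less than $1/2$ leaves at least $k+1$ distinct eigenvalues. Thus $\delta_k(A)\ge1/2$. On the other hand, $p=z(z-1)\cdots(z-k+1)$ gives $\|p(A)v\|=k!\,|v_k|$, whose mean square is $(k!)^2/n$.

Our last example, an Arnoldi analogue of Toh's example [12], shows that the hypothesis of Theorem 3.4 is much weaker than a bound on the ideal value. For $M\ge1$, let

$$A=\begin{pmatrix}0&1&0&M\\0&0&0&0\\0&0&1&1\\0&0&0&1\end{pmatrix},\quad\text{so that}\quad p(A)=\begin{pmatrix}p(0)&p'(0)&0&M(p(1)-p(0))\\0&p(0)&0&0\\0&0&p(1)&p'(1)\\0&0&0&p(1)\end{pmatrix}.$$

A polynomial of degree at most three belongs to $\mathcal M_3$ exactly when $2p(0)-2p(1)+p'(0)+p'(1)=1$. Therefore $\varphi_3(A)\ge1/6$.

Now let $v$ be a unit vector. If $|v_4|\le M^{-1/2}$, then $p=z^2(z-1)$ gives $\|p(A)v\|\le M^{-1/2}$. Otherwise put $\theta=-v_2/(Mv_4)$, and choose $p\in\mathcal M_3$ with

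$$p(0)=p'(1)=0,\qquad p(1)=\theta,\qquad p'(0)=1+2\theta.$$

Then $p(A)v=\theta\,(2v_2,0,v_3,v_4)^T$ and $|\theta|\le M^{-1/2}$. Hence $\psi_3(A)\le2M^{-1/2}$. As $M\to\infty$, Theorem 3.4 shows that $\delta_3(A)\to0$, although no monic cubic polynomial in $A$ becomes small.

These examples settle the exponents, but not the dependence on $k$. The size of $C_k$ comes from the factor $4^k$ in Lemma 2.1, compounded over the $2k$ scales in Theorem 3.2. It is too large for numerical use. We do not know whether (1.4) holds with a constant that grows polynomially in $k$, or even with an absolute constant.
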